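# The exact step sizes for Mann-type splitting of inclusion problems in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mann-type forward–backward splitting for solvable inclusion problems on finite-dimensional Hadamard manifolds. One vector field is α-inverse-strongly-monotone, the other is monotone with everywhere defined resolvents, and the Mann weights stay away from 1. The convergence theorem of Chaipunya, Khammahawong and Kumam, which uses steps bounded away from zero, is shown to be false, and a sharp replacement is proved. Nonincreasing steps $\lambda_n\le2\alpha$ make every bounded sequence of iterates converge to a solution, for all such problems, if and only if $\sum\lambda_n^2=\infty$ and $\lambda_n=O(n^{-1/4})$. For bounded iterates, steps of order $n^{-1/4}$ give residuals $O(n^{-1/4})$. No steps in $(0,2\alpha]$ improve this order in the worst case.

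**MSC:** 47H05; 47J25; 49J53; 53C20

**Keywords:** Hadamard manifolds; Inclusion problems; Inverse-strongly-monotone vector field; Forward–backward splitting; Step sizes

## 1 Introduction

Given a single-valued operator $A$ and a multivalued operator $B$ on a Hilbert space, the inclusion problem asks for a point $p^*$ with
$$0\in(A+B)(p^*).\tag{1}$$
Forward–backward splitting goes back to Lions and Mercier [2]. It finds a solution, if one exists, when $A$ is α-inverse-strongly-monotone, $B$ is maximal monotone and the step is fixed in $(0,2\alpha)$; see [3]. For $A=0$, Brézis and Lions [4] identified the step condition $\sum\lambda_n^2=\infty$.

On Hadamard manifolds, Li et al. [5] analysed the proximal point method, and methods for sums followed in [6–8]. In 2021, Chaipunya et al. [1] considered the iteration
$$q_n=J^B_{\lambda_n}\big(\exp_{p_n}(-\lambda_nA(p_n))\big),\qquad p_{n+1}=\exp_{p_n}\big((1-\gamma_n)\exp_{p_n}^{-1}q_n\big).\tag{2}$$
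Their Theorem 2 asserts convergence when $0<\hat\lambda\le\lambda_n\le2\alpha$ and the $\gamma_n$ lie in a compact subset of $(0,1)$. Its proof relies on nonexpansiveness of the forward step.

Later, Ghirardelli et al. [9] found that curvature restricts this nonexpansiveness, and gave sufficient conditions in constant curvature. Bergmann et al. [10] and Ferreira et al. [11] analysed proximal and projected gradient methods through the descent of an objective function, which (1) need not have. Louzeiro et al. [12] treated proximal minimization with relative errors. To our knowledge, the steps for which (2) converges have not been determined.

The aim of this paper is to determine them. Under the hypotheses of Sect. 3, we prove the following.

- For nonincreasing steps in $(0,2\alpha]$, bounded iterates converge to a solution for all problems exactly when $\sum\lambda_n^2=\infty$ and $\lambda_n=O(n^{-1/4})$. No global lower curvature bound is assumed.
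- Arbitrary steps with $\sum\lambda_n^2=\infty$ and $\sum\lambda_n^4<\infty$ also suffice. For these, a reset rule removes the boundedness assumption.
- Theorem 2 of [1] fails in dimension three, even with $A$ defined on the whole manifold.
- On compact sets, with steps in $(0,2\alpha]$, the best worst-case residual after $N$ steps has order $N^{-1/4}$.

The examples for the exponent $1/4$ use a field $A$ defined only on the constraint set, as [1] permits.

Section 2 supplies two geometric lemmas. Section 3 states the problem and proves a one-step inequality. Section 4 contains the convergence theorems, Sect. 5 their applications, and Sect. 6 the counterexamples.

## 2 Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$. We write $\log_p=\exp_p^{-1}$, and $\mathrm P_{q,p}$ for parallel transport along the geodesic from $p$ to $q$. Convexity is always geodesic. The letters $c,C$ denote positive constants that may change from line to line.

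We use the following standard facts [13]. Distance functions are convex, $d^2$ is smooth, and
$$\|\log_qp-\log_qx\|\le d(p,x).\tag{3}$$
Squaring (3) at two vertices of a triangle and adding gives
$$d^2(p,q)\le\langle\log_pw,\log_pq\rangle+\langle\log_qw,\log_qp\rangle.\tag{4}$$
If the sectional curvature is at least $-\kappa$ along a geodesic of length $r$ from $m$, then at its endpoint the Hessian of $\frac12d^2(\cdot,m)$ has radial eigenvalue $1$. Its other eigenvalues lie between $1$ and $\sqrt\kappa r\coth(\sqrt\kappa r)\le1+\kappa r^2/3$.

Define
$$E(p,q;m)=\log_qm-\log_qp-\mathrm P_{q,p}\log_pm,$$
which vanishes if $p=q$. Estimating such expressions by Hessian comparison is a known technique; see, e.g., [14].

**Lemma 1** *Let $p\ne q$ and $m$ lie in a ball on which the curvature is at least $-\kappa$. Let $\ell$ be the complete geodesic through $p,q$. Then*
$$\|E(p,q;m)\|\le\frac\kappa3d(p,q)\max\{d(p,m),d(q,m)\}\,d(m,\ell)\le\frac\kappa3d(p,q)d(p,m)d(q,m).$$

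*Proof* Let $\chi:[0,1]\to M$ be the geodesic from $p$ to $q$, and let $H$ be the Hessian above. The covariant derivative of $\log_{\chi(s)}m$ is $-H\dot\chi$, so $\|E\|\le\int_0^1\|(H-I)\dot\chi\|\,ds$.

Put $r=d(\chi(s),m)$, and let $\theta$ be the angle between $\dot\chi$ and $\log_{\chi(s)}m$. The integrand is at most $\frac\kappa3r^2d(p,q)\sin\theta$. By (3), $r\sin\theta\le d(m,\ell)$. By convexity, $r\le\max\{d(p,m),d(q,m)\}$. □

*Remark 1* Inequality (7) of [1], applied to a vector and its negative, says that $E\equiv0$. This forces $H=I$, which is false already in the hyperbolic plane. The proof of nonexpansiveness in [1, Lemma 5] uses that inequality.

The next lemma bounds the number of mutually almost orthogonal segments. The quantity $\Pi_{ij}$ is twice the quasilinearization of Berg and Nikolaev [15].

**Lemma 2** *For each compact $K\subset M$ there is an integer $k_0$ with the following property. Among any $k_0$ pairs $(x_i,y_i)$ of points of $K$ with $x_i\ne y_i$, there are two, with indices $i\ne j$, such that*
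$$\Pi_{ij}:=d^2(x_i,y_j)+d^2(y_i,x_j)-d^2(x_i,x_j)-d^2(y_i,y_j)\ge d(x_i,y_i)\,d(x_j,y_j).$$

*Proof* For unit vectors $\xi,\xi'$ based in $K$ and $s,t\in[0,\operatorname{diam}K]$, consider $-\partial_s\partial_t\,d^2(\exp s\xi,\exp t\xi')$. This function is uniformly continuous and equals $2$ when $\xi=\xi'$. So finitely many sets cover the unit vectors over $K$ in such a way that the function is at least $1$ whenever $\xi,\xi'$ lie in the same set. If $k_0$ exceeds the number of sets, two segments have initial directions in one set. Integrate over these two segments. □

## 3 Problem formulations

Let $\Gamma\subset M$ be nonempty, closed and convex. We consider (1) under the following hypotheses.

**(H1)** $A$ is an α-inverse-strongly-monotone vector field on $\Gamma$, with $\alpha>0$:
$$\langle A(p),\log_pq\rangle+\langle A(q),\log_qp\rangle\le-\alpha\|A(p)-\mathrm P_{p,q}A(q)\|^2\qquad(p,q\in\Gamma).$$

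**(H2)** $B$ is a multivalued vector field with domain $D(B)\subset\Gamma$, and $\langle b,\log_pq\rangle+\langle b',\log_qp\rangle\le0$ for $b\in B(p)$, $b'\in B(q)$. For every $w\in M$ and $\lambda>0$ there is a point $q=J^B_\lambda(w)$ with $\log_qw\in\lambda B(q)$.

**(H3)** $Z:=(A+B)^{-1}(\mathbf 0)$ is nonempty.

By (H1), $A$ is $1/\alpha$-Lipschitz. The second part of (H2) makes (2) well defined; see [16] for its relation to maximality.

If $q,\tilde q$ are resolvent points of $w,\tilde w$, then (4), monotonicity and (3) give
$$d^2(q,\tilde q)\le\langle\log_{\tilde q}w-\log_{\tilde q}\tilde w,\log_{\tilde q}q\rangle\le d(w,\tilde w)\,d(q,\tilde q).$$
So $J_\lambda^B$ is single-valued and nonexpansive. The same holds for any monotone extension of $B$. Since $b\in B(q)$ is equivalent to $q=J^B_1(\exp_qb)$, the field $B$ is maximal monotone and has a closed graph.

For $x\in D(B)$, the *residual* is
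$$r(x)=\min\{\|u\|:u\in(A+B)(x)\}.$$

*Remark 2* Suppose that along every geodesic $\chi$ in $\Gamma$ the field $A$ is absolutely continuous and $\langle\nabla_{\dot\chi}A,\dot\chi\rangle\ge\alpha\|\nabla_{\dot\chi}A\|^2$ almost everywhere. Then (H1) follows by integration in a parallel frame and Jensen's inequality.

The usual Hilbert space proof applies (H1) between the iterate and a solution. We apply it at an intermediate point at distance $O(\lambda)$ from $q$. This gains a factor $\lambda$ in the curvature error.

**Lemma 3** *Assume* (H1), (H2), *and let $K\subset\Gamma$ be bounded. There are $\lambda_*,C>0$, depending only on $M,A,\alpha,K$, with the following property. Let $p\in K$, $x\in K\cap D(B)$, $r(x)\le1$ and $0<\lambda\le\lambda_*$. Put*
$$a=A(p),\quad w=\exp_p(-\lambda a),\quad q=J^B_\lambda(w),\quad b=\lambda^{-1}\log_qw,\quad v=d(p,q).$$
*Then*
$$\|\lambda(b+\mathrm P_{q,p}a)-\log_qp\|\le C\lambda v(\lambda+v),\qquad r(q)\le3v/\lambda,\tag{5}$$
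$$d^2(q,x)\le d^2(p,x)-\tfrac14v^2+C\lambda^2v\,d(p,x)+C\lambda r(x).\tag{6}$$

*Proof* Let $\lambda\le\min\{1,\alpha\}$, and choose $u\in(A+B)(x)$ with $\|u\|=r(x)$. Since $x=J^B_\lambda(\exp_x\lambda(u-A(x)))$,
$$\delta:=d(q,x)\le d(p,x)+\lambda(\|a\|+\|A(x)\|+1).$$
Thus $p,q,w,x$ lie in a fixed ball, on which the curvature and $A$ are bounded.

The vector in (5) is $e=E(p,q;w)$, so Lemma 1 gives the first bound. The second follows, for small $\lambda_*$, from
$$\lambda(A(q)+b)=\log_qp+e+\lambda(A(q)-\mathrm P_{q,p}a).$$

Put $s=\lambda/\alpha$, $m=\exp_q(s\log_qx)\in\Gamma$ and $h=\mathrm P_{p,m}A(m)-a$. Monotonicity of $B$, followed by monotonicity of $A$ along the geodesic from $x$ to $q$, gives
$$\langle b,\log_qx\rangle\le\langle A(x)-u,\log_xq\rangle\le s^{-1}\langle A(m),\log_mq\rangle+r(x)\delta.$$
By Lemma 1, both $E(p,q;m)$ and $E(p,m;q)$ have norm at most $Cvs\delta(v+s\delta)$. Hence, using (H1),
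$$\begin{aligned}
&\langle\mathrm P_{q,p}a,\log_qm\rangle+\langle A(m),\log_mq\rangle\\
&\quad\le\langle a,\log_pm\rangle+\langle A(m),\log_mp\rangle+\langle h,\log_pq\rangle+Cvs\delta(v+s\delta)\\
&\quad\le-\alpha\|h\|^2+\|h\|v+Cvs\delta(v+s\delta)\\
&\quad\le\frac{v^2}{4\alpha}+Cvs\delta(v+s\delta).
\end{aligned}$$
Since $\log_qm=s\log_qx$, these estimates and (3) yield
$$\begin{aligned}
\delta^2+v^2-d^2(p,x)&\le2\langle\lambda b+\lambda\mathrm P_{q,p}a-e,\log_qx\rangle\\
&\le\tfrac12v^2+C\lambda v\delta(v+\lambda)+2\lambda r(x)\delta.
\end{aligned}$$
Now use $\delta\le C$ and $\delta\le d(p,x)+v$, and decrease $\lambda_*$ to absorb the terms of order $\lambda v^2$. □

## 4 Mann-type splitting method

In this section (H1)–(H3) hold, $p_1\in\Gamma$, and the iterates are given by (2) with
$$\lambda_n>0,\qquad0\le\gamma_n\le\bar\gamma<1.$$

**Theorem 1** *Suppose that $\sum\lambda_n^2=\infty$ and that one of the following holds:*

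(a) *$\sum\lambda_n^4<\infty$;*

(b) *$\{\lambda_n\}$ is nonincreasing and $\lambda_n=O(n^{-1/4})$.*

*If $\{p_n\}$ is bounded, then it converges to a point of $Z$, and in case* (b) *also $r(q_n)=O(1/(\lambda_n\sqrt n))$.*

Boundedness is automatic if $D(B)$ is bounded, because balls are convex.

**Theorem 2** *Fix $\alpha>0$, weights $\gamma_n\in[0,\bar\gamma]$ and a nonincreasing sequence $\{\lambda_n\}\subset(0,2\alpha]$. The following are equivalent.*

(i) *For all $M,\Gamma,A,B$ satisfying* (H1)–(H3), *every bounded sequence $\{p_n\}$ generated by* (2) *converges to a point of $Z$.*

(ii) *The same holds for all such data with $\Gamma$ compact and $\dim M\le5$.*

(iii) *$\sum\lambda_n^2=\infty$ and $\lambda_n=O(n^{-1/4})$.*

We first prove three lemmas, in which $\{p_n\}$ is bounded, $\lambda_n\to0$ and $\sum\lambda_n^2=\infty$. Write
$$\beta_n=1-\gamma_n\ge\beta_0:=1-\bar\gamma,\qquad V_n=\log_{p_n}q_n,\qquad v_n=\|V_n\|.$$
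The sequence $\{q_n\}$ is bounded, since $\beta_nv_n=d(p_n,p_{n+1})$. By (6) and convexity, for large $n$,
$$d^2(p_{n+1},x)\le d^2(p_n,x)-cv_n^2+C\lambda_n^2v_n\,d(p_n,x)+C\lambda_nr(x),\tag{7}$$
uniformly for $x$ in any fixed bounded set with $r(x)\le1$. For such $x$ in $Z$, Young's inequality gives
$$d^2(p_{n+1},x)\le d^2(p_n,x)-cv_n^2+C\lambda_n^4.\tag{8}$$

**Lemma 4** *We have $d(p_n,Z)\to0$ and $v_n\to0$.*

*Proof* Put $\delta_n=d(p_n,Z)$. Taking a nearest point in (8) gives $\delta_{n+1}^2\le\delta_n^2-cv_n^2+C\lambda_n^4$.

Fix $\varepsilon>0$. By compactness and closedness of the graph, there is $r_0>0$ such that $r(q_n)\ge r_0$ whenever $d(q_n,Z)\ge\varepsilon/2$. If $\delta_n\ge\varepsilon$, then either $v_n\ge\varepsilon/2$ or, by (5), $v_n\ge r_0\lambda_n/3$. For large $n$, both cases give $\delta_{n+1}^2\le\delta_n^2-c_\varepsilon\lambda_n^2$ with $c_\varepsilon>0$.

Since $\sum\lambda_n^2=\infty$ and the upward increments of $\delta_n^2$ tend to zero, $\limsup\delta_n\le\varepsilon$. Finally, $cv_n^2\le\delta_n^2+C\lambda_n^4\to0$. □

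In case (b) the errors in (8) need not be summable. The next two lemmas deal with this. Put
$$\omega_n=\|V_{n+1}-\mathrm P_{p_{n+1},p_n}V_n\|.$$

**Lemma 5** *In case* (b), *for all large $m$,*
$$v_n\le Cv_m\quad(m\le n\le4m),\qquad v_m\le Cm^{-1/2},\qquad\sum_{n=m}^{2m}\omega_n^2\le C/m.$$

*Proof* Let $a_n,b_n$ be as in Lemma 3, and set
$$W_n=-\lambda_n(a_n+\mathrm P_{p_n,q_n}b_n),\qquad\varepsilon_n=(\lambda_n+v_n+v_{n+1})^2\to0.$$
Drop the index $n$, and use primes for $n+1$. Transport all vectors to $p'$ along the geodesics from their base points, keeping their names. Since $p,p',q$ lie on one geodesic, $W=-\lambda(a+b)$ and $W'=-\lambda'(a'+b')$. By (5) and $\lambda'\le\lambda$,
$$\|V-W\|\le C\varepsilon v,\qquad\|V'-W'\|\le C\varepsilon v'.\tag{9}$$

We have $q=\exp_{p'}(\gamma V)$ and $q'=\exp_{p'}V'$. As $\exp$ is Lipschitz on compact sets, $q'$ is within $C\omega$ of $\exp_{p'}V$, and $q$ is within $C\omega$ of $\exp_{p'}(\gamma V')$. Apply the first bound of Lemma 1 to $E(p',q;q')$ and $E(p',q';q)$. It shows that the transports of $\log_qq'$ and $-\log_{q'}q$ both differ from $V'-\gamma V$ by at most $C(v+v')^2\omega$.

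Also $\lambda'(\|b\|+\|b'\|)\le C(\lambda+v+v')$. Monotonicity of $B$ therefore gives
$$\lambda'\langle b-b',V'-\gamma V\rangle\le C\varepsilon(v+v')\omega.$$
By (H1), $\langle a-a',\beta V\rangle\le-\alpha\|a-a'\|^2$, and hence $\langle a-a',V'-\gamma V\rangle\le\omega^2/(4\alpha)$. With $\theta=\lambda'/\lambda\in(0,1]$, we obtain
$$\langle W'-\theta W,V'-\gamma V\rangle\le C\lambda\omega^2+C\varepsilon(v+v')\omega.$$

Let $\Delta=\|W'-W\|$. For large $n$, (9) gives $v+v'\le C(\|W\|+\Delta)$ and $\omega\le C(\Delta+\varepsilon\|W\|)$. Moreover $\|W'-\theta W\|\le\Delta+(1-\theta)\|W\|$. Replacing $V,V'$ by $W,W'$ thus yields
$$\langle W'-\theta W,W'-\gamma W\rangle\le C(\lambda+\varepsilon)\Delta^2+C\varepsilon\Delta\|W\|+C\big(\varepsilon^2+\varepsilon(1-\theta)\big)\|W\|^2.$$
Put $X=\|W'\|^2-\|W\|^2$ and $\sigma=(1-\theta+\beta)/2\in[\beta_0/2,1]$. The left side equals
$$\sigma X+\tfrac12(\theta+\gamma)\Delta^2+\beta(1-\theta)\|W\|^2.$$
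With $c_0=\beta_0/32$, Young's inequality gives, for large $n$,
$$\sigma X+\tfrac\theta2\Delta^2+\tfrac{\beta_0}2(1-\theta)\|W\|^2\le c_0\Delta^2+C\varepsilon^2\|W\|^2.$$
If $\theta\ge1/2$, then $\sigma X+c_0\Delta^2\le C\varepsilon^2\|W\|^2$. If $\theta<1/2$, the inequality $\Delta^2\le4\|W\|^2+2X$ gives the same bound with $\sigma-4c_0\ge3\beta_0/8$ in place of $\sigma$. In both cases,
$$\|W_{n+1}\|^2+c_0\Delta_n^2\le(1+C\varepsilon_n^2)\|W_n\|^2.\tag{10}$$

By (8) and (b), $\sum_{n=m}^{4m+1}v_n^2\le C$, so $\sum_{n=m}^{4m}\varepsilon_n^2\le C$. The first assertion follows from (9) and (10). It implies $mv_m^2\le C\sum_{m/2\le n\le m}v_n^2\le C$. Summing (10) and using $\omega_n\le C(\Delta_n+\varepsilon_n\|W_n\|)$ gives the last assertion. □

**Lemma 6** *In case* (b), *$\sum\lambda_n^2v_n<\infty$.*

*Proof* Let $I_j=\{2^j,\dots,2^{j+1}-1\}$ and $D_j=\sum_{n\in I_{j+1}}\lambda_n^2v_n$. The $D_j$ are bounded by Lemma 5. Since $\sum_jD_j=\int_0^\infty\#\{j:D_j\ge\rho\}\,d\rho$, it suffices to prove
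$$\#\{j:D_j\ge\rho\}\le C\log(1/\rho)\quad\text{for small }\rho>0.\tag{11}$$
All constants below are independent of $\rho$ and $j$.

Put $j_0=24\log_2(1/\rho)$. Call $j$ *active* if $j\ge j_0$ and $D_j\ge\rho$; then $2^{-j/2}\le\rho^{12}$. For active $j$ and $n\in I_j$, Lemma 5 and (b) give $\rho\le C2^j\lambda_n^2v_n$, while $\lambda_n^2$ and $v_n$ are both at most $C2^{-j/2}$. Consequently, using (5),
$$v_n\ge c\rho2^{-j/2},\qquad\lambda_n^2\ge c\rho2^{-j/2},\qquad r(q_n)\le C\rho^{-1/2}2^{-j/4}\le1.\tag{12}$$

*Step 1: an active block contains many long chords.* Let $L=\lfloor c_1\rho2^{j/2}\rfloor$, where $c_1$ is a small constant. The block $I_j$ contains at least $2^{j-1}/L\ge2^{j/2}$ windows $\{n,\dots,n+L\}$ that overlap only at endpoints. Call a window *straight* if $\sum_{k=n}^{n+L-1}\omega_k\le v_n/2$.

In any other window, Cauchy–Schwarz and (12) give $\sum\omega_k^2\ge c\rho^22^{-j}/L$. By Lemma 5 there are at most $CL/\rho^2$ such windows, a proportion at most $Cc_1^2$. Fix $c_1$ so that this is at most $1/2$. Then at least $2^{j/2-1}$ windows are straight.

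For a straight window, put $f=d(\cdot,\exp_{p_n}(-V_n))$ and $g_k=\langle\operatorname{grad}f(p_k),V_k\rangle$, so that $g_n=v_n$. As long as $g_k>0$, convexity shows that $f$ increases along the next segment, where it is therefore smooth, and that
$$f(p_{k+1})\ge f(p_k)+\beta_kg_k,\qquad g_{k+1}\ge g_k-\omega_k.$$
Hence $g_k\ge v_n/2$ throughout, and $d(p_n,p_{n+L})\ge\beta_0Lv_n/2\ge c\rho^2$. Since $v_k\le C\rho^{12}$, also
$$d(q_n,q_{n+L})\ge c\rho^2.\tag{13}$$

*Step 2: separated active blocks contain almost orthogonal chords.* Take $k_0$ from Lemma 2 for a compact set containing $\{q_n\}$. Suppose that $j_1<\dots<j_{k_0}$ are active, with gaps at least $j_0$. We choose one straight window in each block, starting with the last, and denote its chord $(q_n,q_{n+L})$ by $(x_i,y_i)$.

Let $j=j_i$, and let $x$ be one of the at most $2k_0$ endpoints already chosen. By (12), $r(x)\le C\rho^{-1/2}2^{-(j+j_0)/4}$. So (7) gives, for $n\in I_j$,
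$$d^2(p_{n+1},x)-d^2(p_n,x)\le C2^{-j}+C\rho^{11/2}2^{-j/2}\le C\rho^52^{-j/2}.$$
The sequence $d^2(p_n,x)$ is bounded. Its total variation on $I_j$ is therefore at most $C+C\rho^52^{j/2}\le C\rho^52^{j/2}$.

Sum over these $x$ and average over the straight windows. One straight window then satisfies $|d^2(p_{n+L},x)-d^2(p_n,x)|\le C\rho^5$ for all these $x$, and we choose it. Replacing $p_n,p_{n+L}$ by $q_n,q_{n+L}$ costs at most $C\rho^{12}$.

It follows that $|\Pi_{ii'}|\le C\rho^5$ for all $i<i'$. But Lemma 2 and (13) give $\Pi_{ii'}\ge c\rho^4$ for some pair, a contradiction for small $\rho$. So there are fewer than $k_0(j_0+1)$ active indices, which proves (11). □

*Proof of Theorem 1* In case (a), (8) gives $\sum v_n^2<\infty$, so $\sum\lambda_n^2v_n<\infty$. In case (b), the latter is Lemma 6. In both cases (7) shows that $d(p_n,x)$ converges for every $x\in Z$, and that $\sum v_n^2<\infty$.

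Since $\sum\lambda_n^2=\infty$, we have $v_n/\lambda_n\to0$ along a subsequence. Along a further subsequence, $p_n$ and $q_n$ tend to a common point $\bar x$. By (5) and closedness of the graph, $\bar x\in Z$. Hence $d(p_n,\bar x)$ converges, and its limit is $0$. The residual bound follows from (5) and Lemma 5. □

*Proof of Theorem 2* Theorem 1 gives (iii)⇒(i), and (i)⇒(ii) is clear. Assume (ii).

Take $M=\mathbb C$, $\Gamma$ the closed unit disc, $A=0$ and $B(x)=ix+N_\Gamma(x)$, where $N_\Gamma$ is the normal cone. Then $Z=\{0\}$ and $|p_{n+1}|\ge|q_n|=|p_n|(1+\lambda_n^2)^{-1/2}$. This classical example forces $\sum\lambda_n^2=\infty$.

By Theorem 6 below, $\sum_{n\le N}\lambda_n^3\big/\big(\sum_{n\le N}\lambda_n^2\big)^{1/2}$ is bounded. For nonincreasing steps this ratio is at least $\sqrt N\lambda_N^2$, so (iii) holds. □

*Remark 3* Let $\Gamma$ be compact and $\lambda_n=\alpha n^{-1/4}$. Summing (8) over $N/2\le n\le N$ and using (5) gives $\min_{n\le N}r(q_n)\le CN^{-1/4}$ for $N\ge N_0$. By Lemma 3, $C$ and $N_0$ do not depend on $B$ or $p_1$. Theorem 5(iii) is the matching lower bound.

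In case (a), boundedness can be enforced by the expanding truncations of stochastic approximation [17].

**Corollary 1** *Let $\sum\lambda_n^2=\infty$ and $\sum\lambda_n^4<\infty$. Modify* (2) *by resetting $p_{n+1}$ to $p_1$ whenever $d(p_{n+1},p_1)$ exceeds one plus the number of earlier resets. Then only finitely many resets occur, and $\{p_n\}$ converges to a point of $Z$.*

*Proof* Fix $x\in Z$, and let $K=\{p\in\Gamma:d(p,x)\le2d(p_1,x)\}$. For large $n$ and $p_n\in K$, (6) and Young's inequality show that an ordinary step satisfies $d^2(p_{n+1},x)\le(1+C\lambda_n^4)d^2(p_n,x)$. After a sufficiently late reset the iterates therefore remain in $K$. So the number of resets is finite. The sequence is bounded after the last one, and Theorem 1 applies. □

Short constant steps remain valid under an error bound.

**Corollary 2** *Suppose that $\Gamma$ is compact and that $d(x,Z)\le\mu r(x)$ on $D(B)$ for some $\mu>0$. For every sufficiently small constant step $\lambda$, the sequence $\{p_n\}$ converges R-linearly to a point of $Z$.*

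*Proof* By (5), $\delta_n:=d(p_n,Z)\le(1+3\mu/\lambda)v_n$. For small $\lambda$, (6) at a nearest point of $Z$ gives
$$\delta_{n+1}^2\le\delta_n^2-cv_n^2\le\big(1-c(1+3\mu/\lambda)^{-2}\big)\delta_n^2.$$
Thus $\delta_n$ and $d(p_n,p_{n+1})\le v_n\le C\delta_n$ decay geometrically. □

## 5 Applications

In this section $\Gamma$ is nonempty, compact and convex, and the parameters are as in Theorem 1.

### 5.1 Convex minimization problems

**Theorem 3** *Let $\phi:M\to\mathbb R$ be convex and $C^2$. Let $\varphi:M\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with domain in $\Gamma$. Then* (2), *with $A=\operatorname{grad}\phi$ and $B=\partial\varphi$, converges to a minimizer of $\phi+\varphi$.*

*Proof* On $\Gamma$ we have $0\le\operatorname{Hess}\phi\le LI$ for some $L>0$, so Remark 2 gives (H1) with $\alpha=1/L$. The resolvent of $\partial\varphi$ is the proximal map, which gives (H2). The set $Z$ consists of the minimizers and is nonempty by compactness. Apply Theorem 1. □

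We do not claim that these step conditions are necessary for minimization; compare [10].

### 5.2 Variational inequalities

**Theorem 4** *Let $A$ satisfy* (H1), *and suppose that some $p^*\in\Gamma$ satisfies $\langle A(p^*),\log_{p^*}q\rangle\ge0$ for all $q\in\Gamma$. Then* (2), *with the metric projection $P_\Gamma$ in place of $J^B_{\lambda_n}$, converges to a solution of this variational inequality.*

*Proof* Apply Theorem 1 to the normal cone field of $\Gamma$, whose resolvent is $P_\Gamma$. □

## 6 Counterexamples

Replacing $(A,B,\lambda_n)$ by $(A/\alpha,B/\alpha,\alpha\lambda_n)$ does not change (2). We may therefore take $\alpha=1$ in all proofs.

On $M=\mathbb R^k\times\mathbb R$, $k\ge2$, with coordinates $(x,t)$, consider the metric $dt^2+g_t$, where
$$g_t^{-1}=Q(x,t):=f(t)^{-2}I+\varepsilon\psi(t)S(x).$$
Here $S$ is a smooth, compactly supported field of symmetric matrices. We use two choices of smooth profiles.

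**(P1)** $f=\cosh t$; $\psi$ has compact support and equals $t^2$ on $[-3,3]$.

**(P2)** $f=1$ for $t\le1$ and $f''>0$ for $t>1$; $\psi\ge0$ is nonzero, with compact support in $(1,3/2)$.

**Lemma 7** *For small $\varepsilon\in(0,1)$, $M$ is a Hadamard manifold. The slice $\{t=0\}$ is a totally geodesic Euclidean space, along which $\partial_t$ is parallel.*

*Proof* The metric is a compactly supported perturbation of a complete warped product, so it is complete. The second assertion follows from $g_0=I$ and $\partial_tg_t|_{t=0}=0$.

Every tangent plane has an orthonormal basis $X,\ aY+b\partial_t$, with $X,Y$ orthonormal and tangent to a slice. For $\varepsilon=0$ its curvature is $-a^2(f'/f)^2-b^2f''/f\le0$. In (P2) this is strictly negative on the support of the perturbation, which settles that case.

In (P1), on that support, $g_t-f^2I$ is $\varepsilon t^2$ times a tensor with uniformly bounded derivatives. The slices have intrinsic curvature $O(\varepsilon t^2)$. Their second fundamental form $\frac12\partial_tg_t$ differs from $(\tanh t)g_t$ by a tensor that is $O(\varepsilon|t|)$, together with its $x$-derivatives.

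By the Gauss and Codazzi equations, the plane of $X,Y$ has curvature $-\tanh^2t+O(\varepsilon t^2)$, and the mixed curvature term is $O(\varepsilon|t|)$. The plane of $X,\partial_t$ has curvature $-1+O(\varepsilon)$. So the given plane has curvature at most $(-c+C\varepsilon)(a^2t^2+b^2)\le0$. □

Fix such an $\varepsilon$, and identify $\mathbb R^k$ with $\{t=0\}$. Let $\Omega\subset\mathbb R^k$ be compact and convex with $0\in\Omega$. Let $F:\Omega\to\mathbb R^k$ be continuous and monotone with $F(0)=0$. Define
$$B(x)=F(x)+N_\Omega(x)+\mathbb R\partial_t\quad(x\in\Omega),\qquad D(B)=\Omega,$$
where $N_\Omega$ is the Euclidean normal cone. This field is monotone. Its resolvent inclusion is a variational inequality for a continuous map on a compact convex set, and so has a solution [18]. Thus (H2) holds.

In (P1), take $\Gamma=\Omega$ and the parallel field $A=-\partial_t$. In (P2), take $\Gamma=M$ and $A=-\max\{1-t,0\}\partial_t$. Along a geodesic the latter has derivative $\mathbf 1_{\{t<1\}}\dot t\,\partial_t$ almost everywhere. By Remark 2, (H1) holds with $\alpha=1$ in both cases. Also $0\in Z$.

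For $p\in\Omega$, the forward point is $w=(p,\lambda)$. The point $q=J^B_\lambda(w)$ satisfies $\log_qw=(\lambda u,\tau)$ with $u\in F(q)+N_\Omega(q)$. By (4), $|p-q|^2\le\lambda\langle u,p-q\rangle\le\lambda\langle F(q),p-q\rangle$. Hence
$$|p-q|\le\lambda|F(q)|.\tag{14}$$
The geodesic equations, with horizontal momentum $\xi$, are
$$\dot x=Q\xi,\qquad\dot\xi=-\tfrac12\partial_x\langle Q\xi,\xi\rangle,\qquad\ddot t=-\tfrac12\partial_t\langle Q\xi,\xi\rangle.\tag{15}$$
Below, $\mathbb R^2=\mathbb C$ and $\mathbb D$ is the closed unit disc.

**Theorem 5** *Let $\alpha>0$. The following hold in dimension three, for data satisfying* (H1)–(H3) *and arbitrary weights $\gamma_n\in[0,1]$.*

(i) *For every $\hat\lambda\in(0,2\alpha]$ there are a problem with compact $\Gamma$ and a unique solution, and a starting point, such that $\{p_n\}$ stays at a positive distance from the solution for all steps in $[\hat\lambda,2\alpha]$.*

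(ii) *For $\hat\lambda=3\alpha/2$, the same failure occurs with $\Gamma=M$.*

(iii) *There are fixed $M$, compact $\Gamma$, $A$, $p_1$ and $c>0$ such that, for each $N$, some $B$ gives $\min_{n\le N}r(q_n)\ge cN^{-1/4}$ for all steps in $(0,2\alpha]$.*

*Proof* Use (P2) for (ii), and (P1) otherwise. Take $\Omega=\mathbb D$, $|p_1|=1/2$ and $F(x)=\eta ix$ with $0<\eta\le1/16$. Choose $S$ so that
$$\langle S(x)\xi,\xi\rangle=-2\langle\xi,x\rangle\langle\xi,ix\rangle\qquad(x\in\mathbb D).$$
Then $r(x)=\eta|x|$ and $Z=\{0\}$. By (14), $|p_n-q_n|\le\lambda_n\eta\le1/8$.

Linearizing (15) at $\xi=0$ gives, uniformly on compact sets,
$$\exp_{(x,0)}(\xi,\tau)=(x+\bar Q(x,\tau)\xi,\tau)+O(|\xi|^2),\qquad\bar Q(x,\tau)=\int_0^1Q(x,s\tau)\,ds.\tag{16}$$
If $|p|\le3/4$, then $q$ is interior to $\mathbb D$, so $u=\eta iq$. Also $|\tau|\le d(q,w)\le3$. Applying (16) at $q$ gives $\tau=\lambda+O(\lambda^2\eta^2)$ and
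$$q=p-\lambda\eta\,\bar Q(p,\lambda)(ip)+O(\lambda^2\eta^2).\tag{17}$$
Now $\langle p,\bar Q(p,\lambda)(ip)\rangle=-\varepsilon|p|^4\int_0^1\psi(s\lambda)\,ds$. The integral is at least $c\lambda^2$, for $\lambda\in(0,2]$ in (P1) and for $\lambda\in[3/2,2]$ in (P2). So there are $c_1,c_2>0$, independent of $\eta$, such that
$$|p_{n+1}|^2\ge|p_n|^2+\beta_n\lambda_n^2\eta(c_1\lambda_n-c_2\eta)\qquad\text{if }\tfrac14\le|p_n|\le\tfrac34.\tag{18}$$
If $|p_n|>3/4$, then $|p_{n+1}|>1/2$.

For (i) and (ii), choose $\eta\le c_1\hat\lambda/c_2$. Induction gives $|p_n|\ge1/2$ for all $n$.

For (iii), the last term in (18) is at least $-c_3\eta^4$, where $c_3=c_2^3/c_1^2$. Take $\eta=c_4N^{-1/4}$, with $c_4\le1/16$ and $c_3c_4^4\le3/16$. Induction gives $|p_n|^2\ge\frac14-c_3(n-1)\eta^4\ge\frac1{16}$ for $n\le N$. Thus $r(q_n)\ge\eta/8$. □

*Remark 4* The projection method of [1, Theorem 4] fails as well. In the manifold used for (i), take $\Gamma=\mathbb D$ and $A(x)=(\eta i+2\eta^2)x-\partial_t$. This field satisfies (H1) with $\alpha=1$, and $0$ is the only solution of its variational inequality. By (4), $|p-q|\le2\lambda\eta$. Since $P_\Gamma(x,t)=x$ for $x\in\mathbb D$, applying (16) at $p$ gives (17) for $\lambda\in[\hat\lambda,2]$, with a constant depending on $\hat\lambda$. For small $\eta$ we again get $|p_n|\ge1/2$.

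**Theorem 6** *Let $0<\lambda_n\le2\alpha$ and $0\le\gamma_n\le\bar\gamma<1$. Put $\Sigma_N=\sum_{n\le N}\lambda_n^2$ and $T_N=\sum_{n\le N}\lambda_n^3$. If $\sup_NT_N/\sqrt{\Sigma_N}=\infty$, then there are data satisfying* (H1)–(H3), *with $\dim M=5$ and $\Gamma$ compact, and a starting point for which $\{p_n\}$ does not converge.*

*Proof* Use (P1), with $x=(y,z)\in\mathbb C^2$, $\Omega=\mathbb D\times\mathbb D$ and $p_1=(\frac12,\frac12)$. Let
$$\langle S(x)\xi,\xi\rangle=2\zeta(x)\langle\xi_1,iy\rangle\langle\xi_2,iz\rangle,$$
where the cutoff $\zeta$ equals $1$ on $\Omega$.

Let $\mathcal H_0$ consist of the continuous monotone maps $h:\mathbb D\to\mathbb C$ that vanish near $0$ and satisfy $\max|h|<1/8$ and $\langle h(y),iy\rangle\ge0$. Its uniform closure $\mathcal H$ is a complete metric space. We take $F(y,z)=(h(y),0)$ with $h\in\mathcal H$.

*Step 1: the iteration.* Write $p_n=(y_n,z_n)$, $q_n=(y_n',z_n')$ and $u_n=h(y_n')$. Suppose that $|y_n|,|z_n|\le1/2$. By (14), $q_n$ is interior to $\Omega$. So the geodesic from $q_n$ to $(p_n,\lambda_n)$, parametrized on $[0,1]$, has initial momentum $\xi=(\lambda_nu_n,0)$. By (15) this momentum stays constant, and
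$$\dot y=f^{-2}\lambda_nu_n,\qquad\dot z=\varepsilon\zeta\psi(t)\lambda_n\langle u_n,iy\rangle\,iz,\qquad\ddot t=\lambda_n^2|u_n|^2\frac{\sinh t}{\cosh^3t}.$$
Thus $y$ moves on a segment, while $|z|$ and $\langle u_n,iy\rangle$ are constant. In particular $\zeta=1$ along the geodesic.

The last equation has the form $\ddot t=k(s)t$ with $0\le k\le1/16$. Since $t(0)=0$ and $t(1)=\lambda_n$, the function $t$ is increasing and convex, and $\lambda_n\le\dot t(0)+\lambda_n/32$. Hence $s\lambda_n/2\le t(s)\le\lambda_n$. Integration gives
$$y_n=y_n'+\mu_nu_n,\qquad z_n'=e^{-i\vartheta_n}z_n,$$
where
$$\frac{\lambda_n}{\cosh^22}\le\mu_n\le\lambda_n,\qquad\frac{\varepsilon}{12}\lambda_n^3\langle u_n,iy_n'\rangle\le\vartheta_n\le\varepsilon\lambda_n^3\langle u_n,iy_n'\rangle.$$
Since $\langle u_n,y_n'\rangle\ge0$ and $y_{n+1}=y_n'+\gamma_n\mu_nu_n$,
$$|y_n'|^2\le|y_{n+1}|^2\le|y_n|^2-(1-\bar\gamma^2)\mu_n^2|u_n|^2.\tag{19}$$
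Also $z_{n+1}=(\gamma_n+\beta_ne^{-i\vartheta_n})z_n$. So the bounds $|y_n|,|z_n|\le1/2$ persist. Moreover $0\le\vartheta_n\le1/2$, and $\sum\vartheta_n^2<\infty$ by (19).

The factor multiplying $z_n$ has squared modulus in $[1-\vartheta_n^2/4,1]$. It rotates clockwise through an angle between $\beta_0\sin\vartheta_n$ and $\vartheta_n$. Therefore $|z_n|$ has a positive limit, and if $\sum\vartheta_n=\infty$, then $\{z_n\}$ accumulates on a whole circle. It remains to find $h\in\mathcal H$ with
$$\Phi(h):=\sum_n\lambda_n^3\langle h(y_n'),iy_n'\rangle=\infty.$$

*Step 2: admissible perturbations.* For $\delta>0$ define the continuous map
$$R_\delta(y)=\frac{sy}{\delta-is},\qquad s=\sqrt{\max\{|y|^2-\delta^2,0\}}.$$
It is the inverse of the monotone operator $u\mapsto-iu+\delta\,\partial|\cdot|(u)$, and so is monotone. It vanishes for $|y|\le\delta$, and
$$|R_\delta(y)|\le|y|,\qquad|R_\delta(y)-iy|\le\delta,\qquad\langle R_\delta(y),iy\rangle=|R_\delta(y)|^2.$$
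If $h\in\mathcal H_0$ and $\eta>0$ is small, then $h+\eta R_\delta\in\mathcal H_0$ for every $\delta$. Hence $h_\eta(y):=h(y)+\eta iy$ belongs to $\mathcal H$.

*Step 3: a category argument.* Each iterate depends continuously on $h$, by compactness of $\Omega$ and uniqueness of resolvent points. The terms of $\Phi$ are nonnegative, so each set $\{\Phi>L\}$ is open in $\mathcal H$. We show that it is dense.

Let $h\in\mathcal H_0$ vanish for $|y|\le\rho$, where $0<\rho\le1/2$, and run the iteration with $h_\eta$. If $|y_n'|<\rho$, then $|y_n|^2=(1+\mu_n^2\eta^2)|y_n'|^2$. In every case, therefore,
$$\min\{|y_n'|,\rho\}^2\ge e^{-\lambda_n^2\eta^2}\min\{|y_n|,\rho\}^2.$$
With (19), this gives $|y_n'|^2\ge\rho^2e^{-\eta^2\Sigma_n}$. Since $\langle h_\eta(y),iy\rangle\ge\eta|y|^2$, the choice $\eta=\Sigma_N^{-1/2}$ yields
$$\Phi(h_\eta)\ge e^{-1}\rho^2\,T_N/\sqrt{\Sigma_N}.$$
The right side tends to infinity along a subsequence. As $T_N\le2\Sigma_N$, we have $\eta\to0$ along it, so $h_\eta$ is eventually admissible and tends to $h$. This proves density. Baire's theorem now provides $h\in\mathcal H$ with $\Phi(h)=\infty$. □

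## 7 Concluding remarks

In one step of (2), curvature produces an error of order $\lambda_n^2d(p_n,q_n)$, against a gain of order $d^2(p_n,q_n)$. This balance gives the exponent $1/4$. Theorem 2 shows that the resulting condition is exact for nonincreasing steps and bounded iterates, including the endpoint, and the endpoint gives the optimal worst-case residual order.

Two questions are not settled here. We have removed the boundedness assumption, by resets, only when $\sum\lambda_n^4<\infty$. Also, when $A$ satisfies (H1) on all of $M$, Theorems 1 and 5(ii) apply, but the exact step range for that smaller class may be wider.
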